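\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vect}{\operatorname{vec}}

\begin{document}

\title{Beyond the Dominant Term: All-Order Error Expansion of the Finite-Buffer Power-of-Two-Choices Mean-Field Model in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper expands the steady-state mean-square error of the power-of-two-choices mean-field model to every order in $1/N$, for $N$ servers with finite buffers of size $b$. Each coefficient is calculable from finitely many linear equations, and the remainder bound is non-asymptotic. Suppose the load is $\lambda=1-\gamma N^{-\alpha}$ and $b=O(\log N)$. Hairi, Liu and Ying identified the dominant term for $0<\alpha<1/18$, with remainder $o(N^{-1-\alpha})$. We show that this term is dominant for all $0<\alpha<1$. In the same range, $k$ terms leave an error of at most $N^{-(k+1)(1-\alpha)+o(1)}$, and a suitable truncation leaves at most $\exp(-N^{1-\alpha-o(1)})$. If also $b\ge\log_2N$, we find the heavy-traffic form of every coefficient and show that, for $\alpha\in(0,1)$, the remainder $o(N^{-1-\alpha})$ is correct exactly when $\alpha<1/3$.
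\end{abstract}

\section{Introduction}
A data center with many servers has far too many states for its stationary distribution to be computed. Mean-field models replace that distribution by the equilibrium of a differential equation. The standard example is the supermarket model under power-of-two-choices (Po2), where each job joins the shorter of two random queues \citep{Mit96,VDK96}. To use the approximation for a given system, one needs its error at a given size and load, and loads close to one matter most.

Let $S$ be the stationary state of a system with $N$ servers, buffer size $b=O(\log N)$ and load $\lambda=1-\gamma N^{-\alpha}$, and let $s^*$ be the mean-field equilibrium. \citet{HLY20} gave a calculable number $c_1=c_1(\lambda,b)$, recalled in \eqref{eq:c1} below, such that
\begin{equation}\label{eq:HLY}
\E\|S-s^*\|^2=\frac{c_1}{N}+o\Big(\frac1{N^{1+\alpha}}\Big)
\end{equation}
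for $0<\alpha<\frac1{18}$. This leaves open how heavy the traffic may be, and what comes after the first term.

The obstacle is that the mean-field model relaxes slowly, over a time of roughly $1/(1-\lambda)$ when the buffer is large. A direct estimate loses this factor each time it meets the nonlinear part of the drift. We show that the loss is avoidable. The nonlinear part mostly moves mass between adjacent queue lengths, and such a perturbation dies out quickly unless it reaches an empty or a full buffer. Our results are as follows.
\begin{itemize}
\item For every $N$, every finite $b$ and every $0<\lambda\le1$, we expand stationary expectations of polynomials to any order in $1/N$ (Theorem~\ref{thm:main}). For $b=O(\log N)$ and $0<\alpha<1$, the term $c_1/N$ is asymptotically exact, each further term improves the error bound by a factor $N^{1-\alpha-o(1)}$, and a suitable truncation has error at most $\exp(-N^{1-\alpha-o(1)})$. In particular, \eqref{eq:HLY} holds for $\alpha<\frac13$.
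\item For logarithmic buffers large enough to make blocking negligible, we obtain the heavy-traffic form of every coefficient (Theorem~\ref{thm:coef}). Up to small periodic oscillations in the constants, the first two terms are asymptotic to
\[
\frac{1}{4N(1-\lambda)}\qquad\text{and}\qquad\frac{5\log2}{32N^2(1-\lambda)^2}.
\]
For such buffers \eqref{eq:HLY} is therefore false when $\frac13\le\alpha<1$.
\end{itemize}

\section{Related Work}
We discuss the method first and the model second. Stein's method was developed for steady-state diffusion approximations by \citet{BD17} and for mean-field models by \citet{Yin16}. For a model that does not vary with $N$, \citet{Gas17} and \citet{GVH17} obtained the $1/N$ term, and \citet{GBT19} the $1/N^2$ term. \citet{Yin26} extended the steady-state $1/N$ correction to heterogeneous systems. Expansions of arbitrary order are known for interacting diffusions \citep{CST22,BD24}. Our recursion for the coefficients follows the pattern of these works. The use of Cauchy estimates on shrinking complex domains, followed by optimal truncation, comes from averaging theory \citep{Nei84}. What is new here is the control of all orders as the load approaches one.

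For Po2 in heavy traffic, \citet{EG16} studied the dynamics of the short queues. \citet{Yin17} proved order-wise steady-state bounds for infinite buffers and $\alpha<1/5$, and \citet{HLY20} obtained \eqref{eq:HLY}. \citet{VCM22} treat a growing number of choices. The work closest to our Theorem~\ref{thm:coef} is \citet{Kal26}. For infinite buffers and $\lambda=1-1/N$, it shows that the state collapses onto a curve of doubly exponential profiles and diffuses along it. The curve and the diffusion behind our operator $\cT$ appear there. So does the matching of the idle fraction with an intermediate level (Lemma~3.5 of that paper), of which Step~1 of our Lemma~\ref{lem:oned} is a counterpart. That paper proves limit laws at $\alpha=1$, whereas we expand the error for $\alpha<1$. We do not rely on its theorems. Monotonicity and weighted $\ell_1$ norms for the Po2 equations go back to \citet{VDK96} and \citet{Mit96}.

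\section{System Model}
There are $N$ servers with unit-rate exponential service, each holding at most $b<\infty$ jobs. Jobs arrive in a Poisson stream of rate $\lambda N$, where $0<\lambda\le1$. Each job samples two servers uniformly with replacement and joins the shorter queue. It is lost if both are full. We write $\eps=1-\lambda$.

Let $S_i(t)$ be the fraction of servers with at least $i$ jobs. This is a finite Markov chain in
\[
\cS=\{s\in\mathbb R^b:1\ge s_1\ge\dots\ge s_b\ge0\},
\]
with the conventions $s_0=1$ and $s_{b+1}=0$. Let $e_1,\dots,e_b$ be the unit vectors. The generator is
\[
Gg(s)=N\sum_{i=1}^b\sum_\pm r_i^\pm(s)\big[g(s\pm e_i/N)-g(s)\big],\qquad
r_i^+=\lambda(s_{i-1}^2-s_i^2),\quad r_i^-=s_i-s_{i+1}.
\]
The total jump rate is at most $2N$. The stationary state $S$ satisfies $\E[Gg(S)]=0$ for every $g$.

The mean-field model is $\dot s=f(s)$, where
\[
f_i=r_i^+-r_i^-=F_{i-1}-F_i,\qquad F_j(s)=\lambda s_j^2-s_{j+1}\quad(0\le j\le b).
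\]
Put $d_j=e_{j+1}-e_j$, with $e_0=e_{b+1}=0$. Then $f(s+z)=f(s)+J(s)z+q(z)$, where
\begin{equation}\label{eq:J}
J(s)e_i=2\lambda s_id_i-d_{i-1},\qquad q(z)=\lambda\sum_{i=1}^bz_i^2d_i .
\end{equation}
The flow $\phi_t$ of the model maps $\cS$ into itself. It preserves the coordinatewise order there, because $f(s)-f(s')=J(\frac{s+s'}2)(s-s')$ and $J$ has nonnegative off-diagonal entries. It has a unique equilibrium $s^*\in\cS$ \citep{Mit96}, at which $F_0=\dots=F_b$. Let
\[
\delta=1-s_1^*=\eps+\lambda(s_b^*)^2
\]
be the equilibrium fraction of idle servers. The numbers $u_i=1-s_i^*$ satisfy
\begin{equation}\label{eq:u}
u_{i+1}=\delta+\lambda(1+s_i^*)u_i\qquad(0\le i\le b).
\end{equation}
Hence $u_i\le2^i\delta$. Since $u_{b+1}=1$, we get $\delta\ge\max\{\eps,2^{-b-1}\}$.

Throughout, $\|\cdot\|$ is the $\ell_2$ norm, $|\cdot|$ is the $\ell_1$ norm or its operator norm, and $\log$ is the natural logarithm. The letter $C$ denotes absolute constants.

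\section{Main Results and Methodology}
We first define the coefficients. Taylor's formula formally gives $G=\sum_{m\ge1}N^{1-m}A_m$, where
\[
A_mg=\frac1{m!}\sum_{i=1}^b\big(r_i^++(-1)^mr_i^-\big)\partial_i^mg .
\]
Given a polynomial $h$, set $h_0=h$ and define formal power series in $x=s-s^*$ by
\begin{equation}\label{eq:rec}
A_1g_j=h_j(s^*)-h_j,\quad g_j(s^*)=0\quad(j\ge0),\qquad
h_j=\sum_{i=0}^{j-1}A_{j-i+1}g_i\quad(j\ge1).
\end{equation}
The coefficients are $c_j(h)=h_j(s^*)$. They do not depend on $N$.

To calculate them, let $g^{[n]}$ denote the homogeneous part of $g$ of degree $n\ge1$. The first equation of \eqref{eq:rec} reads
\[
\nabla g_j^{[n]}\cdot J(s^*)x=-h_j^{[n]}-\nabla g_j^{[n-1]}\cdot q(x).
\]
The operator on the left is the $n$-fold Kronecker sum of $J^\top(s^*)$. It is invertible because $J(s^*)$ is Hurwitz (Lemma~\ref{lem:contract}), so \eqref{eq:rec} has a unique solution. Since $A_m$ lowers degrees by at most $m$, the number $c_k(h)$ requires only the $g_j^{[n]}$ with $n\le2(k-j)$. In particular, it depends only on the Taylor coefficients of $h$ at $s^*$ of order at most $2k$.

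For $h(s)=\sum_i(s_i-s_i^*)^2$ we write $c_j=c_j(h)$. Here $c_0=0$ and $g_0^{[2]}=\int_0^\infty\|e^{tJ(s^*)}x\|^2dt$. With $p_i=r_i^\pm(s^*)=s_i^*-s_{i+1}^*$ and $\tilde F=\operatorname{diag}(p)$, this gives
\begin{equation}\label{eq:c1}
c_1=2\sum_ip_i\int_0^\infty\|e^{tJ(s^*)}e_i\|^2dt
=-2\vect(\tilde F)^\top\big(J^\top(s^*)\otimes I+I\otimes J^\top(s^*)\big)^{-1}\vect(I).
\end{equation}
This is the coefficient of \citet{HLY20}. The minus sign appears in their proof but is omitted from their statement.

Let $\|h\|_*=\sup\{|h(s+z)|:s\in\cS,\ z\in\mathbb C^b,\ |z|\le1\}$. For the squared error, $\|h\|_*\le4b$.

\begin{theorem}[All-Order Error Bound]\label{thm:main}
There is an absolute constant $C_0$ such that, for all integers $N,b\ge1$ and $k\ge0$, all $0<\lambda\le1$ and every polynomial $h$,
\begin{equation}\label{eq:main}
\bigg|\E[h(S)]-\sum_{j=0}^k\frac{c_j(h)}{N^j}\bigg|\le\|h\|_*\bigg(\frac{C_0(k+1)b^{25}}{N\delta}\bigg)^{k+1}.
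\end{equation}
If $\lambda\ge\frac12$, then also $c_1\ge1/(C_0b^8\delta)$.
\end{theorem}

For large buffers the coefficients have one-dimensional asymptotics. For $x\in\mathbb R$ define
\[
\sigma_i(x)=\exp(-\eps2^ie^{-x}),\qquad
M(x)=\sum_{i\in\mathbb Z}\big(\sigma_i(x)-\sigma_i(0)\big),\qquad
D(x)=\sum_{i\in\mathbb Z}\big(\sigma_i(x)-\sigma_i(0)\big)^2,
\]
\[
\cT v(x)=\frac1{M'(x)}\,\frac{d}{dx}\,\frac{v(x)-v(0)}{1-e^{-x}},\qquad \Phi_j(\eps)=(\cT^jD)(0).
\]
Each $\Phi_j$ is bounded (Lemma~\ref{lem:MD}), and $\Phi_j(2\eps)=\Phi_j(\eps)$.

\begin{theorem}[Heavy-Traffic Coefficients]\label{thm:coef}
Consider a sequence of pairs $(\lambda,b)$ with
\begin{equation}\label{eq:buffer}
\eps\downarrow0,\qquad b=O(\log(1/\eps)),\qquad \frac{2^b\eps}{\log(1/\eps)}\to\infty .
\end{equation}
Then $\eps^jc_j-\Phi_j(\eps)\to0$ for every fixed $j\ge1$. Moreover, for all $\eps>0$,
\begin{equation}\label{eq:values}
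\Big|\Phi_1(\eps)-\frac14\Big|\le0.001,\qquad\Big|\Phi_2(\eps)-\frac{5\log2}{32}\Big|\le0.002 .
\end{equation}
\end{theorem}

\begin{corollary}[Sharp Range]\label{cor}
Fix $0<\gamma\le1$ and $0<\alpha<1$. Let $\lambda=1-\gamma N^{-\alpha}$ and $b=O(\log N)$, and put $\Delta_k=\E\|S-s^*\|^2-\sum_{j=1}^kc_jN^{-j}$.
\begin{enumerate}
\item[(i)] $\E\|S-s^*\|^2=(1+o(1))\,c_1/N$.
\item[(ii)] For fixed $k$, $\Delta_k=O\big((N^{\alpha-1}\log^{26}N)^{k+1}\big)$. Thus \eqref{eq:HLY} holds for $\alpha<\frac13$.
\item[(iii)] For a suitable $k=k(N)$, $|\Delta_k|\le\exp(-N^{1-\alpha-o(1)})$.
\item[(iv)] Suppose also that $2^b\eps/\log N\to\infty$, as is the case if $b\ge\log_2N$. Then, for fixed $k$,
\[
\Delta_k=\frac{\Phi_{k+1}(\eps)+o(1)}{(N\eps)^{k+1}},
\]
and \eqref{eq:HLY} fails for $\frac13\le\alpha<1$.
\end{enumerate}
\end{corollary}

\begin{remark}[Scope]
At $\alpha=1$ and under \eqref{eq:buffer}, Theorem~\ref{thm:coef} shows that the second term is of the same order as the first. So the series ceases to be an asymptotic expansion there. We have not evaluated $C_0$ or optimized the exponent $25$, and \eqref{eq:main} is not a numerical guarantee for small systems.
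\end{remark}

The analysis has two parts.
\begin{enumerate}
\item We prove that the mean-field flow is stable under complex perturbations of size of order $b^{-11}$, whatever the load. Cauchy's inequality then bounds all derivatives of the solution of Stein's equation, with a single factor $1/\delta$. Iterating gives Theorem~\ref{thm:main}.
\item State space concentration is a consequence of the first part. We refine it to concentration near the curve $x\mapsto\sigma(x)$. Stein's equation for the total number of jobs then identifies the coefficients.
\end{enumerate}

\section{Simulations}
We ran no new simulations. Table~\ref{tab} takes the simulated values of $N\E\|S-s^*\|^2$ and the values of $c_1$ from \citet{HLY20}, and adds the heavy-traffic form of the second term.

\begin{table}[htbp]
\centering
\caption{$\alpha=0.05$. The last row is $c_1+5\log2/(32N\eps^2)$.}\label{tab}
\medskip
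\begin{tabular}{|c|cccc|cccc|}
\hline
&\multicolumn{4}{c|}{$\gamma=0.1$}&\multicolumn{4}{c|}{$\gamma=0.01$}\\\hline
$N$&$10$&$10^2$&$10^3$&$10^4$&$10$&$10^2$&$10^3$&$10^4$\\
$N\eps$&0.89&7.9&71&631&0.089&0.79&7.1&63\\\hline
Simulation&4.30&3.69&3.96&4.41&77.95&46.46&38.77&40.21\\
One term&3.19&3.55&3.95&4.40&28.81&32.25&36.10&40.43\\
Two terms&4.55&3.72&3.98&4.41&165.2&49.41&38.26&40.70\\\hline
\end{tabular}
\end{table}

In the four cases with $0.5<N\eps<10$, the second term reduces the discrepancy by a factor of four or more. For $N\eps>60$ both approximations are within $1.5\%$ of the simulation, and the second term brings no consistent gain. For $N\eps=0.089$ both are poor.

\section{Proofs}
Lemmas~\ref{lem:contract}--\ref{lem:dipole} study the model linearized along an arbitrary trajectory. Lemma~\ref{lem:complex} passes to nonlinear complex perturbations, and Lemma~\ref{lem:stein} gives the derivative bounds that prove Theorem~\ref{thm:main}. Lemmas~\ref{lem:MD}--\ref{lem:oned} carry out the reduction to one dimension for Theorem~\ref{thm:coef}.

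\subsection{Linear Mean-field Model}
Let $s(t)$ be any piecewise continuous path in $\cS$, and let $\dot y=J(s(t))y+v$ in $\mathbb C^b$. With $y_0=y_{b+1}=0$, we have almost everywhere
\[
\tfrac d{dt}|y_i|\le2\lambda s_{i-1}|y_{i-1}|-(1+2\lambda s_i)|y_i|+|y_{i+1}|+|v_i|.
\]
So for weights $\omega_0=0$ and $\omega_1,\dots,\omega_{b+1}\ge0$,
\begin{equation}\label{eq:weight}
\frac d{dt}\sum_{i=1}^b\omega_i|y_i|\le\sum_{i=1}^b\big[2\lambda s_i(\omega_{i+1}-\omega_i)-(\omega_i-\omega_{i-1})\big]|y_i|+\sum_{i=1}^b\omega_i|v_i| .
\end{equation}
Let $U(t,\tau)$ be the propagator of $\dot y=J(s(t))y$. Unit weights give $|U(t,\tau)|\le1$ for $t\ge\tau$. In the rest of this subsection, $s(t)$ is a mean-field trajectory in $\cS$, and $T=4b^3/\delta$.

\begin{lemma}[Contraction]\label{lem:contract}
We have $|s(t)-s^*|\le b^2e^{-\delta t/b^2}$ and $|U(T,0)|\le\frac14$. In particular, $J(s^*)$ is Hurwitz.
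\end{lemma}
\begin{proof}
Take $\omega_i-\omega_{i-1}=(b+1-i)/u_i$, so that $b/\delta\le\omega_i\le b^2/\delta$ for $i\ge1$. By \eqref{eq:u}, $\lambda(1+s_i^*)\le u_{i+1}/u_i$. If $a\le\lambda(1+s_i^*)+\theta$ with $0\le\theta\le1/b$, it follows that
\[
a(\omega_{i+1}-\omega_i)-(\omega_i-\omega_{i-1})\le-\frac{1-b\theta}{u_i}\le-(1-b\theta)\frac{\delta}{b^2}\,\omega_i .
\]
The difference $y=s-s^*$ solves $\dot y=J(\frac{s+s^*}2)y$. So \eqref{eq:weight} with $\theta=0$ gives the first bound. After time $t_1=b^2\log(2b^3)/\delta$ we have $|s-s^*|\le1/(2b)$, and we may take $a=2\lambda s_i$ and $\theta=1/(2b)$. Thus $|U(T,t_1)|\le be^{-\delta(T-t_1)/(2b^2)}$. This is at most $\frac14$, because $\log(2b^3)+2\log(4b)=5\log(2b)\le4b$.
\end{proof}

Next we show that every trajectory soon has few nearly empty and few nearly full queues. For $0\le i\le b+1$, define
\[
\eta(t)=\min\{1,\delta+b/t\},\qquad\beta_i(t)=\eta(t)^{2^{i-b-1}},\qquad\nu_i=16^{\max\{i-i_0,0\}},
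\]
where $i_0=b-\lfloor\log_2b\rfloor\ge1$. Using $\delta\ge2^{-b-1}$, we have
\begin{equation}\label{eq:facts}
\beta_{i+1}=\beta_i^2,\quad \beta_i\ge\tfrac12\ \ (i\le i_0),\quad\nu_b\le b^4,\quad\sum_{i=1}^b\nu_i\le3b^4,\quad\int_0^T\eta\,dt\le Cb^3 .
\end{equation}

\begin{lemma}[Envelopes]\label{lem:env}
At every time, $1-s_1\le\eta$ and $\lambda s_b^2\le\eta$. Moreover, $1-\lambda s_i\le2^i\eta$ and $\lambda s_i\le2\beta_i$ for $1\le i\le b$.
\end{lemma}
\begin{proof}
Since the flow preserves order, it suffices to prove the lower bounds on $s$ for the trajectory from the empty state, and the upper bounds for the trajectory from the full state.

The first trajectory is nondecreasing and lies below $s^*$. Hence $F_0\ge\dots\ge F_b\ge0$, and $\frac d{dt}\sum_is_i=F_0-F_b\ge1-s_1-\delta$. Integration gives $t(1-s_1(t)-\delta)\le b$. The numbers $v_i=1-\lambda s_i$ satisfy $v_{i+1}=1-(\lambda s_i)^2+\lambda F_i\le2v_i+F_0$. Therefore $v_i\le2^i(v_0+F_0)=2^i(1-s_1)$.

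The second trajectory is nonincreasing and lies above $s^*$. Hence $F_0\le\dots\le F_b$, and $\frac d{dt}\sum_is_i\le\delta-\lambda s_b^2$. Integration gives $t(\lambda s_b(t)^2-\delta)\le b$, and so $\lambda s_b\le\beta_b$. For $i<b$ we have $\lambda s_i^2\le s_{i+1}+\lambda s_b^2\le2s_{i+1}$, that is, $(\lambda s_i/2)^2\le\lambda s_{i+1}/2$. Downward induction completes the proof.
\end{proof}

By \eqref{eq:J}, the nonlinearity acts in the directions $d_j$. The next lemma shows that most of such a perturbation disappears at a rate independent of the load. Write $a_j=2\lambda s_j(t)$.

\begin{lemma}[Fast Decay]\label{lem:dipole}
Let $t\ge\tau\ge0$.
\begin{enumerate}
\item[(i)] Suppose $w$ is real, $w_0=w_b=0$, and
\begin{equation}\label{eq:w}
\dot w_j=a_j(w_{j-1}-w_j)+w_{j+1}-w_j\qquad(0<j<b).
\end{equation}
Then $\|w(t)\|\le e^{-(t-\tau)/(2b^2)}\|w(\tau)\|$.
\item[(ii)] For $1\le j\le b$, we can write $U(t,\tau)d_j=y+y'$, where $\sum_iy_i=0$ and
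\[
|y|\le2\sqrt b\,e^{-(t-\tau)/(2b^2)},\qquad
|y'|\le\chi_j(\tau):=2^{-j}+Cb^4\eta(\tau)\Big(\frac1{\nu_j\beta_j(\tau)^2}+b^3\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Use $2w_j(w_{j-1}-w_j)\le w_{j-1}^2-w_j^2$ and $a_{j+1}\le a_j$ to get
\[
\frac d{dt}\|w\|^2\le\sum_{j=1}^{b-1}(a_{j+1}-a_j)w_j^2-\sum_{j=0}^{b-1}(w_{j+1}-w_j)^2\le-\frac{\|w\|^2}{b^2}.
\]

(ii) For $0<j<b$, \eqref{eq:J} gives
\[
J(s)d_j=a_{j+1}d_{j+1}-(1+a_j)d_j+d_{j-1}.
\]
Consider a walk $I$ that moves from $j$ to $j+1$ at rate $a_{j+1}$, moves to $j-1$ at rate $1$, and is killed at rate $a_j-a_{j+1}\ge0$. Start it from $j$ at time $\tau$, and stop it when it is killed or reaches $0$ or $b$. All functions are set to zero after killing. The right side of the last display is the generator of $I$ applied to $j\mapsto d_j$. Since $\partial_vU(t,v)=-U(t,v)J(s(v))$, the process $U(t,v)d_{I_v}$, stopped with the walk, is a martingale on $\tau\le v\le t$.

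Let $y$ be the part of its final expectation that comes from walks still running at time $t$. Its coordinates sum to zero. The forward equation of the walk is \eqref{eq:w}, so by (i) the walk is still running with probability at most $\sqrt b\,e^{-(t-\tau)/(2b^2)}$. This bounds $|y|$, and shows that the mean running time is at most $2b^3$. Since $|U|\le1$ and $|d_0|=|d_b|=1$, the remaining part $y'$ has norm at most $\mathbb P(I\text{ reaches }0)+\mathbb P(I\text{ reaches }b)$.

Freeze $\eta$ and $\beta_j$ at time $\tau$. Lemma~\ref{lem:env} holds with these values at all later times. The generator applied to $2^{-j}$ is
\[
2^{-j}(a_{j+1}/2+1-a_j)\le2^{-j}(1-\lambda s_j)\le\eta .
\]
Dynkin's formula gives $\mathbb P(I\text{ reaches }0)\le2^{-j}+2b^3\eta$. Next, since $a_{j+1}\le4\beta_j^2$, the generator applied to $1/(\nu_j\beta_j^2)$ is at most
\[
\frac4{\nu_{j+1}\beta_j^2}-\frac1{\nu_j\beta_j^2}+\frac1{\nu_{j-1}\beta_j}.
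\]
For $j\ge i_0$ this is at most $\nu_j^{-1}(16\beta_j^{-1}-\frac34\beta_j^{-2})\le86$. For $j<i_0$ it is at most $10$, by \eqref{eq:facts}. The function equals $1/(\nu_b\eta)$ at $b$. Hence
\[
\mathbb P(I\text{ reaches }b)\le\nu_b\eta\Big(\frac1{\nu_j\beta_j^2}+172b^3\Big).\qedhere
\]
\end{proof}

\subsection{Complex Perturbations and Stein's Equation}
Put $\kappa=(\log2)/T$. The radius $\rho$ in the next lemma does not depend on $\lambda$.

\begin{lemma}[Complex Stability]\label{lem:complex}
There is an absolute constant $C_1\ge32$ such that the following holds with $\rho=1/(C_1b^{11})$. If $s\in\cS$, $z\in\mathbb C^b$ and $|z|\le\rho$, then $\phi_t(s+z)$ exists for all $t\ge0$, and
\[
|\phi_t(s+z)-\phi_t(s)|\le4e^{-\kappa t}|z| .
\]
\end{lemma}
\begin{proof}
Write $s(t)=\phi_t(s)$. The difference $z(t)$ of the two solutions satisfies $\dot z=J(s(t))z+q(z)$. We may assume $R:=2|z(0)|>0$. Note that $16Rb^4\le1$. Work on an interval $[0,t_1]\subset[0,T]$ on which $|z(t)|\le R$.

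\textbf{Step 1} (long queues). We claim that $|z_i(t)|<B_i(t):=16R\nu_i\beta_i(t)$ for all $i$. This holds at time $0$. Suppose equality first occurs at time $t$, in coordinate $i$. Then $B_i\le R$, so $i>i_0$ by \eqref{eq:facts}, and hence $\beta_i\le1/256$. It follows that
\[
B_{i-1}\le\beta_{i-1},\qquad\beta_{i-1}B_{i-1}=B_i/16,\qquad B_{i+1}=16\beta_iB_i\le B_i/16 .
\]
Now $\dot z_i=\lambda(2s_{i-1}+z_{i-1})z_{i-1}-(1+2\lambda s_i+\lambda z_i)z_i+z_{i+1}$. By Lemma~\ref{lem:env}, at time $t$,
\[
\tfrac d{dt}|z_i|\le5\beta_{i-1}B_{i-1}-(1-R)B_i+B_{i+1}\le-\tfrac9{16}B_i .
\]
The left derivative of $\log\eta$ is at least $-1$, so that of $B_i$ is at least $-B_i/2$. Thus $|z_i|$ cannot reach $B_i$ from below, which proves the claim.

\textbf{Step 2} (short queues). Use \eqref{eq:weight} with $\omega_i=i2^{-i}$. By Lemma~\ref{lem:env}, the bracket there equals
\[
-2^{-i}+(i-1)2^{-i}(1-\lambda s_i)\le-2^{-i}+b\eta .
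\]
Also $\sum_i\omega_i|q_i(z)|\le2bR\sum_i2^{-i}|z_i|\le\frac12\sum_i2^{-i}|z_i|$. Integrating and using \eqref{eq:facts}, we get
\[
\int_0^{t_1}\sum_i2^{-i}|z_i|\,dt\le Cb^4R .
\]

\textbf{Step 3}. Combine Duhamel's formula, Lemma~\ref{lem:dipole}(ii), the first two steps and \eqref{eq:facts}. For $t\le t_1$,
\begin{align*}
|z(t)-U(t,0)z(0)|&\le\int_0^t\sum_j|z_j(\tau)|^2\,|U(t,\tau)d_j|\,d\tau\\
&\le4b^3R^2+Cb^4R^2+Cb^4R^2\Big(256\sum_{j=1}^b\nu_j+b^3\Big)\int_0^T\eta\,d\tau\le Cb^{11}R^2 .
\end{align*}
For $C_1$ large, this is at most $|z(0)|/4$. Then $|z(t)|\le\frac54|z(0)|<R$, so by continuity we may take $t_1=T$. Lemma~\ref{lem:contract} now gives $|z(T)|\le|z(0)|/2$. Repeating the argument from the times $T,2T,\dots$ proves the lemma.
\end{proof}

Let $\mathcal N=\{\zeta\in\mathbb C^b:\dist(\zeta,\cS)<\rho/2\}$, with distances and balls taken in $\ell_1$. This set is convex, and $\phi_t$ is holomorphic in its initial condition. So Lemma~\ref{lem:complex} and Cauchy's inequality give
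\begin{equation}\label{eq:lip}
|\phi_t(\zeta)-\phi_t(\zeta')|\le8e^{-\kappa t}|\zeta-\zeta'|\qquad(\zeta,\zeta'\in\mathcal N).
\end{equation}
For $0<\ell\le\rho/4$, define
\[
V(\zeta)=\sup_{t\ge0}e^{\kappa t}\dist(\phi_t(\zeta),\cS),\qquad\Omega_\ell=\{\zeta\in\mathcal N:V(\zeta)<\ell\}.
\]
The function $V$ is $8$-Lipschitz on $\mathcal N$, vanishes on $\cS$, and is at least $\dist(\cdot,\cS)$. Thus $\Omega_\ell$ is an open neighborhood of $\cS$. By the semigroup property, $\phi_t(\Omega_\ell)\subset\Omega_{\ell e^{-\kappa t}}$.

\begin{lemma}[Solution of Stein's Equation]\label{lem:stein}
Let $\rho/8\le\ell'<\ell\le\rho/4$, and let $h$ be holomorphic on $\Omega_\ell$ with $|h|\le H$. Then $g=\int_0^\infty(h\circ\phi_t-h(s^*))\,dt$ is holomorphic on $\Omega_\ell$, and satisfies $A_1g=h(s^*)-h$ and $g(s^*)=0$. For $m\ge2$ and every $i$,
\[
\frac{|\partial_i^mg|}{m!}\le\frac{16H}{\kappa\rho}\,\frac{64^m}{(\ell-\ell')^{m-1}}\qquad\text{on }\Omega_{\ell'} .
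\]
\end{lemma}
\begin{proof}
By \eqref{eq:lip}, $\phi_t\to s^*$ exponentially and uniformly on $\mathcal N$. So the integral converges uniformly and is holomorphic. Differentiating $g\circ\phi_t$ at $t=0$ gives the equation.

Fix $\zeta\in\Omega_{\ell'}$ and $t\ge0$, and put $\mu=\ell-\ell'e^{-\kappa t}$. The closed ball of radius $\mu/8$ about $\phi_t(\zeta)$ lies in $\Omega_\ell$. If $|\zeta'-\zeta|\le\mu/64$, then $\zeta'\in\mathcal N$ and $|\phi_t(\zeta')-\phi_t(\zeta)|\le e^{-\kappa t}\mu/8$. The Schwarz lemma on that ball gives $|h(\phi_t(\zeta'))-h(\phi_t(\zeta))|\le2He^{-\kappa t}$. By Cauchy's inequality,
\[
\frac{|\partial_i^m(h\circ\phi_t)(\zeta)|}{m!}\le2He^{-\kappa t}\Big(\frac{64}\mu\Big)^m .
\]
Integrate over $t$, using $d\mu=\kappa\ell'e^{-\kappa t}dt$, $\mu\ge\ell-\ell'$ and $\ell'\ge\rho/8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\textbf{Step 1} (iteration). Fix $k$, and set
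\[
\ell_j=\frac\rho4-\frac{j\rho}{8(k+1)}\quad(0\le j\le k+1),\qquad
\Lambda=\frac{2^{23}(k+1)}{\kappa\rho^2}=\frac{C(k+1)b^{25}}\delta .
\]
We solve \eqref{eq:rec} with Lemma~\ref{lem:stein}, and show that $h_j$ is holomorphic on $\Omega_{\ell_j}$ with $|h_j|\le\Lambda^j\|h\|_*$. This holds for $j=0$. Suppose it holds for all indices below some $j\le k+1$. Then, on $\Omega_{\ell_j}$,
\begin{align}
6\sum_{i<j}\max_l\sup_{\Omega_{\ell_j}}\frac{|\partial_l^{j-i+1}g_i|}{(j-i+1)!}
&\le\sum_{i<j}\frac{6144}{\kappa\rho}\Big(\frac{512(k+1)}\rho\Big)^{j-i}\Lambda^i\|h\|_*\nonumber\\
&\le\sum_{i<j}(\Lambda/2)^{j-i}\Lambda^i\|h\|_*\le\Lambda^j\|h\|_* .\label{eq:iter}
\end{align}
Since $\sum_l(|r_l^+|+|r_l^-|)\le6$ on $\mathcal N$, this bounds $|h_j|$ and completes the induction. The Taylor series of these functions at $s^*$ solve \eqref{eq:rec} formally, so $h_j(s^*)=c_j(h)$.

\textbf{Step 2} (generator difference). Each jump of the chain follows a segment in $\cS$. For $i\le k$, Taylor's formula therefore gives, at every state,
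\[
\bigg|Gg_i-\sum_{m=1}^{k-i+1}N^{1-m}A_mg_i\bigg|\le\frac2{N^{k+1-i}}\max_l\sup_{\cS}\frac{|\partial_l^{k-i+2}g_i|}{(k-i+2)!}.
\]
Multiply by $N^{-i}$ and sum over $i$. By \eqref{eq:rec}, and \eqref{eq:iter} with $j=k+1$,
\[
\bigg|G\Big(\sum_{i=0}^k\frac{g_i}{N^i}\Big)+h-\sum_{j=0}^k\frac{c_j(h)}{N^j}\bigg|\le\|h\|_*\Big(\frac\Lambda N\Big)^{k+1}.
\]
Taking stationary expectations proves \eqref{eq:main}.

\textbf{Step 3} (lower bound on $c_1$). Let $\lambda\ge\frac12$, $J=J(s^*)$ and $L(t)=\sum_i(e^{tJ}p)_i$. Since $\sum_ip_i\le1$, \eqref{eq:c1} and the Cauchy--Schwarz inequality give $c_1\ge\frac2b\int_0^\infty L(t)^2dt$. Also $L(0)=s_1^*\ge\frac13$, because $s_1^*=\lambda(1-(s_b^*)^2)\ge\frac12(1-s_1^*)$.

At equilibrium, $p_{j+1}=\lambda(s_j^*+s_{j+1}^*)p_j$ for $0<j<b$. Hence
\[
Jp=-p_1e_1+\lambda\sum_{j=1}^{b-1}p_j^2d_j+2\lambda p_b^2d_b .
\]
Apply Lemmas~\ref{lem:env} and~\ref{lem:dipole}(ii) to the constant trajectory and let $\tau\to\infty$, so that $\eta$ becomes $\delta$. We have $p_j\le u_{j+1}\le2^{j+1}\delta$ and $p_j\le s_j^*\le4\beta_j$. Therefore
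\[
|L'(t)|\le p_1+2\sum_jp_j^2\chi_j\le Cb^7\delta .
\]
So $L\ge\frac16$ for a time $1/(Cb^7\delta)$, and $c_1\ge1/(Cb^8\delta)$.\qed

\subsection{State Space Concentration}
Let $\mathcal F$ be the class of smooth functions $v$ on $\mathbb R$, possibly depending on $\eps$, such that $v(0)$ and each derivative of positive order are bounded uniformly in $x$ and $\eps$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:MD}
We have $M,D\in\mathcal F$ and $1\le M'\le2$. If $v\in\mathcal F$, then $(v-v(0))/(1-e^{-x})\in\mathcal F$, and $\cT v$ is a uniformly bounded member of $\mathcal F$. The bounds \eqref{eq:values} hold.
\end{lemma}

In this subsection and the next, assume \eqref{eq:buffer}. Since $c_j$ does not depend on $N$, we are free to choose $N$. Take $N=\lceil\eps^{-1-\theta}\rceil$ for a fixed $\theta>0$, and put $n=N\eps$. Call a quantity \emph{negligible} if it is $O(\eps^A)$ for every $A$. Define the position $X$ of the state along the curve $\sigma$ by
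\[
M(X)=\sum_{i=1}^b\big(S_i-\sigma_i(0)\big).
\]
Then $|X|\le b$.

\begin{lemma}[Concentration near the Curve]\label{lem:ssc}
We have $\max_{1\le i\le b}|s_i^*-\sigma_i(0)|=O(\eps)$. The event
\[
\mathcal B=\Big\{|X|\le2,\ \max_{1\le i\le b}|S_i-\sigma_i(X)|\le\eps^{1/6}\Big\}
\]
fails with negligible probability.
\end{lemma}
\begin{proof}
The recursion $s_{i+1}^*=\lambda(s_i^*)^2-\lambda(s_b^*)^2$ gives $0\le\lambda^{2^i-1}-s_i^*\le2^i(s_b^*)^2$. By \eqref{eq:buffer}, $s_b^*\le\lambda^{2^b-1}$ is negligible and $2^b$ is at most a power of $1/\eps$. This gives the first claim, and also $\delta=O(\eps)$.

Apply Theorem~\ref{thm:main} to $h=(\sum_i(s_i-s_i^*)^2)^r$ with $k=r-1$. All the coefficients involved vanish, so $\E\|S-s^*\|^{2r}=O((b^{26}/n)^r)$ for each $r$. Let $i_1=\lfloor\log_2(1/\eps)\rfloor$, so that $\sigma_{i_1}(0)\in[e^{-1},e^{-1/2}]$. By Markov's inequality, except with negligible probability,
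\begin{equation}\label{eq:anchor}
\tfrac14\le S_{i_1}\le\tfrac34 .
\end{equation}

Next put $t_0=\eps^{-1/5}$. Along any mean-field trajectory, the functions $F_j$ solve \eqref{eq:w}, with boundary values $|F_0|,|F_b|\le\eta$ by Lemma~\ref{lem:env}. Duhamel's formula on $[t_0/2,t_0]$ and Lemma~\ref{lem:dipole}(i) give, uniformly in $s\in\cS$,
\[
\max_j|F_j(\phi_{t_0}(s))|\le\sqrt b\,e^{-t_0/(4b^2)}+6b^2\eta(t_0/2)=O(b^3\eps^{1/5}).
\]
Run the chain in steady state, and let $Z(t)=S(t)-S(0)-\int_0^tf(S(\tau))\,d\tau$. For $|\vartheta|\le N$, the process $\exp(\vartheta Z_i(t)-2t\vartheta^2/N)$ is a supermartingale. Taking $\vartheta=\pm\eps^{-2/5}$ gives
\[
\mathbb P\Big(\sup_{t\le t_0}|Z_i(t)|\ge\eps^{0.39}\Big)\le2\exp(2-\eps^{-0.01}).
\]
The function $y(t)=S(t)-Z(t)-\phi_t(S(0))$ solves $\dot y=J(\bar s)(y+Z)$, where $\bar s$ is the midpoint of $S(t)$ and $\phi_t(S(0))$. Since $|J|\le6$, \eqref{eq:weight} gives $|S(t_0)-\phi_{t_0}(S(0))|\le(1+6t_0)\sup_{t\le t_0}|Z(t)|$. As $S(t_0)$ has the law of $S$, we conclude that, except with negligible probability,
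\begin{equation}\label{eq:square}
|S_{i+1}-S_i^2|\le\eps^{0.18}\qquad(0\le i\le b).
\end{equation}

Suppose \eqref{eq:anchor} and \eqref{eq:square} hold. Define $x$ by $\sigma_{i_1}(x)=S_{i_1}$; then $|x|\le1.25$. Since $\sigma_{i+1}=\sigma_i^2$, the errors $E_i=S_i-\sigma_i(x)$ satisfy
\[
E_{i_1}=0,\qquad E_{i+1}=(S_i+\sigma_i(x))E_i+O(\eps^{0.18}).
\]
By \eqref{eq:anchor}, the factor $S_i+\sigma_i(x)$ is at most $\frac32$ for $i\ge i_1$, and at most $1$ for $i\ge i_1+3$. It is at least $\frac12$ for $i<i_1$, and at least $1$ for $i\le i_1-3$. Solving upward and downward from $i_1$ gives $E_i=O(b\eps^{0.18})$. The indices outside $\{1,\dots,b\}$ contribute $O(\eps)$ to $M(x)$. So summation gives $M(X)-M(x)=O(b^2\eps^{0.18})$, and hence $X-x=O(b^2\eps^{0.18})$. Thus $\mathcal B$ holds when $\eps$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:coef}}
\begin{lemma}[One-Dimensional Stein Identity]\label{lem:oned}
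For $v\in\mathcal F$,
\[
\E[v(X)]=v(0)+\frac1n\E[\cT v(X)]+O(\eps^{1/13}).
\]
\end{lemma}
\begin{proof}
Put $\psi=(v-v(0))/(1-e^{-x})$ and $Y_i=1-S_i$. Note that $\psi(X)=O(b)$. From $\E[f(S)]=0$ we get $\E S_{i+1}=\lambda\E S_i^2-\lambda\E S_b^2$. On $\mathcal B$, \eqref{eq:buffer} gives $S_i\le2\eps^{1/6}$ for $i\ge b-12$. For these $i$, therefore, $\E S_{i+1}\le2\eps^{1/6}\E S_i+O(\eps^2)$. Hence $\E S_b=O(\eps^2)$. It follows that $\E Y_{i+1}\le2\E Y_i+O(\eps)$, and so $\E Y_i=O(2^i\eps)$ uniformly in $i$.

\textbf{Step 1} (idle servers). Let $K=\lfloor\frac{11}{12}\log_2(1/\eps)\rfloor$. On $\mathcal B$,
\begin{equation}\label{eq:YK}
Y_K=O(\eps^{1/12}),\qquad2^{-K}Y_K=\eps e^{-X}+O(\eps^{13/12}).
\end{equation}
Define
\[
W=\sum_{i=1}^{K-1}(2^{-i}-2^{-K})Y_i,\qquad\overline W=\sum_{i=1}^K2^{-i}Y_i .
\]
Then $0\le W\le\overline W\le1$ and $\E\overline W=O(b\eps)$. Since $GY_i=Y_{i+1}-3Y_i+2Y_{i-1}+O(Y_i(Y_i+\eps))$, and $Y_i\le Y_K$ for $i\le K$, summation by parts gives
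\[
GW=2^{-K}Y_K-Y_1+O\big(\overline W(Y_K+2^{-K})\big).
\]
The quantity $M(X)$ moves by $1/N$, upward at rate $N\lambda(1-S_b^2)$ and downward at rate $N(1-Y_1)$. So $\psi(X)$ has jumps $O(1/N)$, and $G\psi(X)=O(Y_1+\eps+S_b)$. Also $r_i^++r_i^-\le3Y_{i+1}$. The product rule now gives
\[
G\big(W\psi(X)\big)=\psi(X)\,GW+O\big(\overline W(Y_K+\eps)+S_b\big).
\]
The left side has mean zero. Use \eqref{eq:YK} on $\mathcal B$. The complement of $\mathcal B$ contributes a negligible amount, because $e^{-X}\le e^b$ is at most a power of $1/\eps$. We obtain
\begin{equation}\label{eq:idle}
\E[Y_1\psi(X)]=\eps\,\E[e^{-X}\psi(X)]+O(b^2\eps^{13/12}).
\end{equation}

\textbf{Step 2} (total number of jobs). Apply $G$ to $\Psi(M(X))$, where $\Psi'=\psi\circ M^{-1}$. Then $\Psi''(M(X))=\cT v(X)$, and $\Psi'''$ is bounded. Stationarity and Taylor's formula give
\[
0=\E[(Y_1-\eps)\psi(X)]+\frac1N\E[\cT v(X)]+O(b\eps^2).
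\]
Substitute \eqref{eq:idle}, divide by $\eps$, and use $(1-e^{-x})\psi(x)=v(x)-v(0)$.
\end{proof}

We can now prove the theorem. Lemma~\ref{lem:ssc} gives $\E\|S-s^*\|^2=\E[D(X)]+O(b\eps^{1/6})$. Apply Lemma~\ref{lem:oned} to $D,\cT D,\dots,\cT^jD$ in turn, and compare the result with Theorem~\ref{thm:main}. Since $\cT^{j+1}D$ is bounded and $\delta\ge\eps$,
\[
\sum_{i=1}^j\frac{\eps^ic_i-\Phi_i}{n^i}=O\Big(\eps^{1/13}+\Big(\frac{b^{26}}n\Big)^{j+1}\Big).
\]
We show by induction on $j$ that $\eps^jc_j-\Phi_j$ is bounded by a positive power of $\eps$. Suppose the differences with $i<j$ are $O(\eps^{\theta_0})$, where $0<\theta_0\le\frac1{13}$. Choose $\theta=\theta_0/(j+1)$, so that $n\sim\eps^{-\theta}$, and multiply the last display by $n^j$. This gives
\[
\eps^jc_j-\Phi_j=O\big(\eps^{\theta_0-j\theta}+b^{26(j+1)}\eps^\theta\big)=O(\eps^{\theta/2}).
\]
The bounds \eqref{eq:values} are part of Lemma~\ref{lem:MD}.\qed

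\subsection{Proof of Corollary \ref{cor}}
We have $N\delta\ge N\eps=\gamma N^{1-\alpha}$. The two parts of Theorem~\ref{thm:main} give $|\Delta_1|/(c_1/N)\le Cb^{59}/(N\delta)\to0$, which is (i). The bound in (ii) is \eqref{eq:main}, and $2(1-\alpha)>1+\alpha$ exactly when $\alpha<\frac13$. For (iii), take $k+1=\lfloor N\eps/(eC_0b^{25})\rfloor$, so that $|\Delta_k|\le4be^{-(k+1)}$. For (iv), write $\Delta_k=c_{k+1}N^{-k-1}+\Delta_{k+1}$, and apply Theorem~\ref{thm:coef} and (ii). Since $\Phi_2>0.1$, the remainder $\Delta_1$ has exact order $N^{2\alpha-2}$. This is not $o(N^{-1-\alpha})$ when $\alpha\ge\frac13$.\qed

\section{Conclusion}
For Po2 with buffers of size $O(\log N)$, the mean-square error of the mean-field model has a calculable expansion to all orders throughout the range $0<\alpha<1$. The formula of \citet{HLY20} holds with its original remainder for $\alpha<\frac13$, and this threshold is sharp when $b\ge\log_2N$. The key fact is that the flow is stable in a complex neighborhood whose width does not depend on the load. We have not treated infinite buffers or more than two choices, and the best dependence of the remainder on $b$ remains open.

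\appendix
\section{Proof of Lemma \ref{lem:MD}}
Let $y=\eps2^ie^{-x}$. Each derivative of $\sigma_i(x)$ of positive order is $e^{-y}$ times a polynomial in $y$ with no constant term. The sum over $i$ of its absolute values is bounded uniformly in $x$ and $\eps$. Hence $M,D\in\mathcal F$.

Put $w_l=2\pi\mathrm il/\log2$. Poisson summation gives
\[
\sum_{i\in\mathbb Z}\varphi(2^iy)=\frac1{\log2}\sum_{l\in\mathbb Z}y^{-w_l}\int_0^\infty\varphi(t)\,t^{w_l-1}dt
\]
whenever $u\mapsto\varphi(e^u)$ is a Schwartz function; see \citet{FGD95} for such sums. Applying this to $te^{-t}$ and to $(e^{-te^{-x}}-e^{-t})^2$, we get
\begin{align*}
M'(x)\log2&=1+\sum_{l\ne0}\Gamma(1+w_l)\,(\eps e^{-x})^{-w_l},\\
D(x)\log2&=2\log\cosh\frac x2+2\sum_{l\ne0}\Gamma(w_l)(2\eps)^{-w_l}e^{w_lx/2}\Big[\cosh\frac{w_lx}2-\Big(\cosh\frac x2\Big)^{-w_l}\Big].
\end{align*}
For $l\ne0$ we have $|w_l|>9$. The identity $|\Gamma(1+\mathrm it)|^2=\pi t/\sinh(\pi t)$ gives
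\begin{equation}\label{eq:gamma}
\sum_{l\ne0}|w_l|^3\,|\Gamma(1+w_l)|<0.0075 .
\end{equation}
Hence $1\le M'\le2$. Moreover, $1/M'(x)=\mu_0+\mu_1x+\mu_2x^2+\cdots$, where
\[
|\mu_0/\log2-1|\le2\cdot10^{-5},\qquad|\mu_1|\le10^{-4},\qquad|\mu_2|\le3\cdot10^{-4}.
\]

Let $v\in\mathcal F$ and $\psi=(v-v(0))/(1-e^{-x})$. For $|x|\le1$, write $\psi=\frac x{1-e^{-x}}\int_0^1v'(tx)\,dt$. For $|x|\ge1$, the function $(1-e^{-x})^{-1}$ is bounded and its derivatives decay exponentially. So $\psi\in\mathcal F$, and $\cT v=\psi'/M'$ is bounded together with each of its derivatives.

Finally, write $D(x)=D_2x^2+D_3x^3+D_4x^4+\cdots$. We have $2\log\cosh\frac x2=\frac{x^2}4-\frac{x^4}{96}+\cdots$, and the square bracket above equals
\[
\frac{w_l(w_l+1)}8x^2+\frac{w_l(w_l+1)^2(w_l-2)}{384}x^4+\cdots .
\]
So the $l$th term contributes at most $|w_l|^3|\Gamma(1+w_l)|/25$ to each coefficient of $D\log2$ of order at most four. By \eqref{eq:gamma}, the numbers $D_2\log2$, $D_3\log2$ and $D_4\log2$ lie within $3\cdot10^{-4}$ of $\frac14$, $0$ and $-\frac1{96}$, respectively. Using $x/(1-e^{-x})=1+\frac x2+\frac{x^2}{12}+\cdots$, we find
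\[
\Phi_1=\mu_0D_2,\qquad
\Phi_2=\mu_0\Big[\mu_0\big(\tfrac34D_2+\tfrac52D_3+3D_4\big)+\mu_1\big(\tfrac32D_2+2D_3\big)+\mu_2D_2\Big].
\]
Since $\frac3{16}-\frac1{32}=\frac5{32}$, substituting the bounds gives \eqref{eq:values}.\qed

\begin{thebibliography}{99}
\bibitem[Bernou and Duerinckx(2024)]{BD24}
A.~Bernou and M.~Duerinckx. Uniform-in-time estimates on corrections to mean field for interacting Brownian particles. arXiv:2405.19306, 2024.

\bibitem[Braverman and Dai(2017)]{BD17}
A.~Braverman and J.~G. Dai. Stein's method for steady-state diffusion approximations of $M/Ph/n+M$ systems. \emph{Ann. Appl. Probab.}, 27(1), 2017.

\bibitem[Chassagneux et~al.(2022)]{CST22}
J.-F. Chassagneux, L.~Szpruch, and A.~Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. \emph{Ann. Appl. Probab.}, 32(3), 2022.

\bibitem[Eschenfeldt and Gamarnik(2016)]{EG16}
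P.~Eschenfeldt and D.~Gamarnik. Supermarket queueing system in the heavy traffic regime. Short queue dynamics. arXiv:1610.03522, 2016.

\bibitem[Flajolet et~al.(1995)]{FGD95}
P.~Flajolet, X.~Gourdon, and P.~Dumas. Mellin transforms and asymptotics: Harmonic sums. \emph{Theoret. Comput. Sci.}, 144, 1995.

\bibitem[Gast(2017)]{Gas17}
N.~Gast. Expected values estimated via mean-field approximation are $1/N$-accurate. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 1(1), 2017.

\bibitem[Gast et~al.(2019)]{GBT19}
N.~Gast, L.~Bortolussi, and M.~Tribastone. Size expansions of mean field approximation: Transient and steady-state analysis. \emph{Performance Evaluation}, 129, 2019.

\bibitem[Gast and Van~Houdt(2017)]{GVH17}
N.~Gast and B.~Van~Houdt. A refined mean field approximation. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 1(2), 2017.

\bibitem[Hairi et~al.(2020)]{HLY20}
Hairi, X.~Liu, and L.~Ying. Beyond scaling: Calculable error bound of the power-of-two-choices mean-field model in heavy-traffic. arXiv:2012.06613, 2020.

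\bibitem[Kalimulina(2026)]{Kal26}
E.~Yu. Kalimulina. Critical heavy traffic and diffusion limits for shortest-of-$d$ dynamic routing. arXiv:2611.22569, 2026.

\bibitem[Mitzenmacher(1996)]{Mit96}
M.~Mitzenmacher. \emph{The Power of Two Choices in Randomized Load Balancing}. PhD thesis, University of California, Berkeley, 1996.

\bibitem[Neishtadt(1984)]{Nei84}
A.~I. Neishtadt. The separation of motions in systems with rapidly rotating phase. \emph{J. Appl. Math. Mech.}, 48(2), 1984.

\bibitem[Varma et~al.(2022)]{VCM22}
S.~M. Varma, F.~Castro, and S.~T. Maguluri. Power-of-$d$ choices load balancing in the sub-Halfin Whitt regime. arXiv:2208.07539, 2022.

\bibitem[Vvedenskaya et~al.(1996)]{VDK96}
N.~D. Vvedenskaya, R.~L. Dobrushin, and F.~I. Karpelevich. Queueing system with selection of the shortest of two queues: An asymptotic approach. \emph{Probl. Inf. Transm.}, 32(1), 1996.

\bibitem[Ying(2016)]{Yin16}
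L.~Ying. On the approximation error of mean-field models. In \emph{Proc. ACM SIGMETRICS}, 2016.

\bibitem[Ying(2017)]{Yin17}
L.~Ying. Stein's method for mean field approximations in light and heavy traffic regimes. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 1(1), 2017.

\bibitem[Ying(2026)]{Yin26}
L.~Ying. Second-order steady-state approximation of heterogeneous mean-field models. arXiv:2611.24123, 2026.
\end{thebibliography}

\end{document}
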